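\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\K{\mathbf{K}}
\def\M{\mathbf{M}}
\def\Q{\mathbf{Q}}
\def\cC{\mathcal{C}}
\def\rank{\operatorname{rank}}

\title{Sharp rank thresholds for exactness of semidefinite relaxations in polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lasserre proved that the degree-$n$ relaxation of the Moment-SOS hierarchy is exact when the objective has degree less than $2n$ and an optimal moment matrix has rank at most $n-v+1$, where $2v$ bounds the degrees of the constraints. We ask for the largest rank that forces a representing measure on a \emph{given} feasible set. It is $2n-1$ for convex quadratic constraints, $4n-3$ for the sphere, and $2^{n+1}-3$ for the Boolean cube, whereas Lasserre's bound is $n$ in all three cases. On the sphere we obtain more: a representing measure exists as soon as the rank grows by at most one at the last step. Finally we explain why the slopes are integers. Under a ball constraint, a pseudo-moment sequence of rank $O(n)$ is an atomic measure plus a sequence carried by a real curve of bounded degree, and the slope of the threshold is the least degree of a curve on which representability fails.
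\end{abstract}

\section{Introduction}

Let $f,g_1,\ldots,g_m$ be real polynomials in $\x=(x_1,\ldots,x_d)$, with the $g_j$ nonconstant. They define the polynomial optimization problem
\begin{equation}\label{pop}
f^*=\inf\{f(\x):\x\in\K\},\qquad \K=\{\x\in\R^d: g_j(\x)\ge0,\ j=1,\ldots,m\}.
\end{equation}
An equation $h=0$ is entered as the pair $\pm h\geq0$. Put $g_0=1$, $d_j=\lceil\deg(g_j)/2\rceil$ and $v=\max_jd_j$. For $n\ge v$, let $\cC_n(g)$ be the cone of linear functionals $\phi$ on $\R[\x]_{2n}$ with $\M_{n-d_j}(g_j\phi)\succeq0$ for $j=0,\ldots,m$ (see \S\ref{sec:prelim}). Step $n$ of the Moment-SOS hierarchy \cite{Las01} is
\[
\Q_n:\qquad \rho_n=\inf\{\phi(f):\ \phi\in\cC_n(g),\ \phi(1)=1\},
\]
and it is \emph{exact} if $\rho_n=f^*$. One usually certifies exactness by showing that an optimal $\phi$ comes from a measure on $\K$.

\paragraph{On rank conditions}
The flatness test of Curto and Fialkow \cite{CF} compares two ranks: $\rank\M_n(\phi)=\rank\M_{n-v}(\phi)$ yields a measure on $\K$. Two other tests use the single number $\rank\M_n(\phi)$. If it is at most $3n-3$ and $n\ge3$, a theorem of Blekherman \cite{Ble} represents the moments of degree at most $2n-1$ by a measure, which need not be supported on $\K$. If it is at most $n-v+1$ and $n\geq2$, Lasserre \cite{Las25} obtains such a measure on $\K$. He comments that it would be surprising if $3n-3$ were enough under constraints.

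\paragraph{Contribution}
Neither bound takes the geometry of the constraints into account. We ask \emph{how the best rank bound depends on the constraints, and which values it can take.}

Define the \emph{rank threshold} $\tau_n=\tau_n(g)$ as the supremum of the integers $r$ such that every $\phi\in\cC_n(g)$ with $\rank\M_n(\phi)\le r$ agrees on $\R[\x]_{2n-1}$ with a nonnegative measure on $\K$. Define $\tau_n^*\le\tau_n$ in the same way, with agreement on all of $\R[\x]_{2n}$. Lasserre's theorem reads $\tau_n\ge n-v+1$. Our first result computes the threshold for the basic quadratic feasible sets.

\begin{theorem}\label{th:sharp}
Let $n\ge3$.

(i) If the $g_j$ are concave of degree at most $2$, some point satisfies all of them strictly, and $d\ge2$, then $\tau_n=2n-1$. For the ball $1-\|\x\|^2\ge0$, also $\tau_n^*=2n-1$.

(ii) For the sphere $\|\x\|^2=1$ with $d\ge3$, $\tau_n=\tau_n^*=4n-3$.

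(iii) For the cube $x_i^2=x_i$, $i=1,\ldots,d$, with $d>n$, $\tau_n=\tau_n^*=2^{n+1}-3$.

\noindent The lower bounds hold for all $n\ge2$ and all $d$, without strict feasibility.
\end{theorem}

Part (i) covers boxes, simplices, all other polyhedra, and intersections of ellipsoids. We also show that for $n\ge3$ and $d\ge2$, no strictly feasible description of a bounded set has $\tau_n>2n-1$. So Blekherman's bound fails for every such description, while equations can push the threshold well above it.

Our second result concerns arbitrary constraints, under the usual assumption
\begin{equation}\label{ball}
\text{one of the $g_j$ is } R-\|\x\|^2\text{ with }R>0.
\end{equation}

\begin{theorem}\label{th:gap}
For all integers $e\ge0$ and $v\geq1$ there is a constant $c(e,v)$, independent of $n$, $d$ and $g$, such that under \eqref{ball}
\[
\tau_n\ge e(n+1)\quad\Longrightarrow\quad\tau_n\ge(e+1)n-c(e,v).
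\]
In particular, every finite limit point of $\tau_n/n$ is an integer. The same holds for $\tau_n^*$.
\end{theorem}

This integer is the least degree of a real curve that carries a feasible functional with no representing measure. The obstructions are lines for Lasserre's bound, conics in Theorem~\ref{th:sharp}(i), and quartics on the sphere. Blekherman's extremal examples, which lie on plane cubics, fit the same pattern.

\begin{remark}
Besides \cite{Ble,Las25}, the closest results are the following. L\'opez Quijorna \cite{LQ} certifies exactness over a polyhedron when the truncated multiplication operators commute. Our proof of (i) uses her criterion, derives commutation from the rank, and extends the localization to concave quadratics. Blekherman, Sinn and Velasco \cite{BSV} bound thresholds on varieties by means of syzygies; \S\ref{sec:eq} shows that their bound cannot give (ii) when $d\ge5$. The condition $\rank\M_n=\rank\M_{n-1}+1$ is studied in two variables in \cite{CEIZ}, under the name quasi-flatness. On the cube, flatness alone gives $2^n-1$, because a standard monomial of degree $n$ has $2^n$ standard divisors.
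\end{remark}

\section{Notation, definitions and preliminary results}\label{sec:prelim}

We write $\R[\x]_k$ for the polynomials of degree at most $k$ and $\delta_\z$ for evaluation at $\z$. A product of two spaces of polynomials means the span of the products.

\medskip\noindent{\bf Moment and localizing matrices.}
$\M_k(g\phi)$ is the matrix of the form $(p,q)\mapsto\phi(gpq)$ on $\R[\x]_k$. For $\phi\in\cC_n(g)$ and $k\le n$, put
\[
N_k=\{p\in\R[\x]_k:\phi(p^2)=0\},\qquad N=N_n,\qquad H_k=\R[\x]_k/N_k.
\]
By Cauchy--Schwarz, $\phi(N\,\R[\x]_n)=0$. So $H_0\subset\cdots\subset H_n$ are Euclidean spaces for $\langle[p],[q]\rangle=\phi(pq)$. Set
\[
r_k=\dim H_k=\rank\M_k(\phi),\qquad a_k=r_k-r_{k-1}\quad(k\geq1).
\]
The degree-$k$ homogeneous parts of the elements of $N_k$ form a space $J_k$, of codimension $a_k$ among the forms of degree $k$.

\begin{lemma}\label{lem:ideal}
We have $x_iN_k\subset N_{k+1}$, and hence $x_iJ_k\subset J_{k+1}$, for $k\le n-2$. Under \eqref{ball}, or on the cube, this also holds for $k=n-1$, and then $\phi(N_k\,\R[\x]_{2n-k})=0$ for all $k\le n$.
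\end{lemma}
\begin{proof}
If $p\in N_k$ and $k\le n-2$, then $\phi(p\cdot x_i^2p)=0$. For $k=n-1$, use $\sum_i\phi(x_i^2p^2)\le R\phi(p^2)$ or, on the cube, $\phi(x_i^2p^2)+\phi((1-x_i)^2p^2)=\phi(p^2)$. The last claim follows from $N_k\R[\x]_{n-k}\subset N$.
\end{proof}

Thus if $\phi(1)=0$, then $\phi$ vanishes on $\R[\x]_{2n-1}$, and $\phi=0$ under \eqref{ball} or on the cube. We may therefore assume $r_0=1$.

\begin{lemma}\label{lem:reduce}
Suppose all constraints are equations, and let $\phi\in\cC_n(g)$. Let $\lambda$ be a functional with $\M_{n-d_j}(g_j\lambda)=0$ for $j\ge1$, $\lambda(N\,\R[\x]_n)=0$, and $\lambda(p^2)>0$ for some $p\in\R[\x]_n$. Then for some $t>0$, $\phi-t\lambda$ lies in $\cC_n(g)$ and has smaller rank than $\phi$. This applies to $\lambda=\delta_\z$ if $\z\in\K$ is a common zero of $N$.
\end{lemma}
\begin{proof}
The functional $\lambda$ induces a symmetric form on $H_n$. Take $1/t$ to be its largest eigenvalue.
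\end{proof}

\noindent{\bf Truncated multiplication operators.}
As in \cite{LQ}, define symmetric operators $Y_i$ on $H_{n-1}$ by $\langle Y_i[p],[q]\rangle=\phi(x_ipq)$. So $Y_i[p]$ is the orthogonal projection of $[x_ip]$ on $H_{n-1}$. Recall that for commuting symmetric operators $Z=(Z_1,\ldots,Z_d)$ and a vector $u$, the functional $p\mapsto\langle p(Z)u,u\rangle$ is an atomic measure on the joint spectrum of $Z$.

\medskip\noindent{\bf Growth of Hilbert functions.}
We need the following case of the theorems of Macaulay and Gotzmann \cite{Got,Green}.

\begin{theorem}\label{th:MG}
Let $J$ be an ideal generated by a space of forms of degree $k\geq1$ that has codimension $e\le k$. Then $J$ has codimension at most $e$ in degree $k+1$. If equality holds, $J$ has codimension $e$ in all degrees $t\ge k$ and is $k$-regular. In that case the syzygies of its generators are generated by linear ones, and multiplication by a general linear form is a bijection $(\R[\x]/J)_t\to(\R[\x]/J)_{t+1}$ for $t\ge k$.
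\end{theorem}

In particular, in the range covered by Lemma~\ref{lem:ideal},
\begin{equation}\label{mac}
a_k\le k\quad\Longrightarrow\quad a_{k+1}\le a_k.
\end{equation}

\noindent{\bf Real curves.}
A \emph{real curve of degree at most $e$} is the set $C$ of real points of a complex affine curve of degree at most $e$ defined over $\R$. The curve may be reducible, and it is empty if $e=0$. A functional is \emph{carried by} a set if it annihilates every element of $\R[\x]_{2n}$ that vanishes on that set. By B\'ezout's theorem, a component of degree $e_i$ imposes at most $e_in+1$ conditions on $\R[\x]_n$. So a functional carried by $C$ has
\begin{equation}\label{bezout}
r_n\le e(n+1).
\end{equation}
The complex curve lies in a real affine subspace of dimension at most $2e$, and it is the zero set of real polynomials of degree at most $e$ \cite[Prop.~3]{Hei}.

\section{Main results}

The next three theorems contain the lower bounds announced in Theorem~\ref{th:sharp}. In each of them $n\ge2$ and $\phi\in\cC_n(g)$.

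\begin{theorem}\label{th:convex}
Let the $g_j$ be concave of degree at most $2$. If $r_n\le2n-1$, then $\phi$ agrees on $\R[\x]_{2n-1}$ with a measure on at most $r_{n-1}$ points of $\K$.
\end{theorem}

\begin{theorem}\label{th:sphere}
On the sphere, each of the following conditions implies that $\phi$ has a representing measure on $\K$:
\[
\text{(a) } r_n\le r_{n-1}+1;\qquad
\text{(b) } r_k\le r_{k-1}+3\text{ for some }2\le k<n;\qquad
\text{(c) } r_n\le4n-3.
\]
\end{theorem}

\begin{theorem}\label{th:cube}
On the cube, $\phi$ has a representing measure on $\K$ if $r_n\le2^{n+1}-3$.
\end{theorem}

Theorem~\ref{th:gap} will follow from a structure theorem.

\begin{theorem}\label{th:curve}
There is a constant $c(e,v)$ with the following property. Under \eqref{ball}, every $\phi\in\cC_n(g)$ with $r_n\le(e+1)n-c(e,v)$ can be written $\phi=\mu+\psi$, where $\mu$ is a finitely atomic measure on $\K$ and $\psi\in\cC_n(g)$ is carried by a real curve of degree at most $e$.
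\end{theorem}

\subsection*{Brief sketch of the proofs}
Complete proofs are in Appendices \ref{app:convex}--\ref{app:curve}. In Theorem~\ref{th:convex}, the commutators of the $Y_i$ are skew-symmetric of rank at most one, so they vanish. In Theorem~\ref{th:sphere}(a) the $Y_i$ need not commute, but the Jacobi identity and the equation of the sphere let us border them by one row and column so that they do. A fact about harmonic forms reduces (b) and (c) to (a). For Theorem~\ref{th:cube} we condition on faces of the cube and show that the rank more than doubles at all levels but the last. For Theorem~\ref{th:curve}, two equal increments $a_k=a_{k+1}$ produce an algebra of dimension at most one. Its torsion gives $\mu$ and its torsion-free part gives the curve.

\medskip
The ball is handled by lifting it to a sphere.

\begin{cor}\label{cor:ball}
Let $g=1-\|\x\|^2$ be the only constraint, $n\ge2$ and $\phi\in\cC_n(g)$. Then $\phi$ has a representing measure on the ball if $r_n+\rank\M_{n-1}(g\phi)\le4n-3$, and also if $r_n\le2n-1$.
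\end{cor}
\begin{proof}
Define the lift $\tilde\phi$ on $\R[\x,t]_{2n}$ by $\tilde\phi(t^{2j}p)=\phi(g^jp)$ and $\tilde\phi(t^{2j+1}p)=0$ for $p\in\R[\x]$. It annihilates $(t^2-g)\R[\x,t]_{2n-2}$. Modulo $t^2-g$, a polynomial of degree at most $n$ equals $p+tq$ with $p\in\R[\x]_n$ and $q\in\R[\x]_{n-1}$, and
\begin{equation}\label{lift}
\tilde\phi((p+tq)^2)=\phi(p^2)+\phi(gq^2).
\end{equation}
So $\tilde\phi$ is feasible for the sphere in $\R^{d+1}$ and has rank $r_n+\rank\M_{n-1}(g\phi)$. A measure for $\tilde\phi$ projects to one for $\phi$, and Theorem~\ref{th:sphere}(c) gives the first claim.

Now let $r_n\le2n-1$. If $r_{n-1}=r_n$, use flatness. Otherwise $0\le\phi(gq^2)\le\phi(q^2)$ gives $\rank\M_{n-1}(g\phi)\le r_{n-1}\le2n-2$, and the first claim applies.
\end{proof}

Examples \ref{ex:lines}, \ref{ex:sphere} and \ref{ex:cube} supply the upper bounds, and so complete the proof of Theorem~\ref{th:sharp}.

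\begin{example}[Two lines]\label{ex:lines}
Let $n\ge3$ and $d\ge2$. Let $\K\neq\R^d$ be bounded or convex, with a strictly feasible point; the $g_j$ are otherwise arbitrary. Some line through that point contains a ray that misses $\K$. Hence, in suitable affine coordinates, the first two axes contain strictly feasible points, and $x_1>0$ at every point of $\K$ on the first axis. Let $S$ consist of $n-1$ strictly feasible points $t_i\mathbf e_1$ and $n$ strictly feasible points on the second axis. Put
\[
\phi=\sum_{\z\in S}\delta_\z+\varepsilon\,\delta_{-\mathbf e_1},\qquad\varepsilon>0,
\]
so that $r_n\le2n$. If $q\in\R[\x]_{n-1}$ vanishes on $S$, then it vanishes on the second axis, hence at the origin, hence on the first axis. So $q(-\mathbf e_1)$ is a linear function of $q|_S$ for $q\in\R[\x]_{n-1}$, and $\phi\in\cC_n(g)$ for small $\varepsilon$.

Suppose that a measure on $\K$ agrees with $\phi$ up to degree $2n-1$. It annihilates $x_1^2x_2^2$ and $x_i^2$ for $i\ge3$, so it is supported on the two axes. The polynomial $h=x_1\prod_i(x_1-t_i)^2$ has degree $2n-1$ and is nonnegative on that support, yet $\phi(h)<0$ for every $\varepsilon>0$. This contradiction shows that $\tau_n\le2n-1$.
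\end{example}

\begin{example}[One line]
Let $\K$ be as above, and suppose that $d_j=v\ge2$ for all $j\geq1$. Now take for $S$ just $n-v+1$ strictly feasible points on the first axis. The same argument applies, with $\deg h=2(n-v)+3\le2n-1$. So Lasserre's bound is attained: $\tau_n=n-v+1$.
\end{example}

\begin{example}[Two circles]\label{ex:sphere}
Apply Example~\ref{ex:lines} to the ball, with the largest $\varepsilon$ for which $\phi\in\cC_n(g)$. The localizing form depends only on the $2n-1$ values $q|_S$. By maximality it is degenerate on the space of these value vectors, so its rank is at most $2n-2$. The lift $\tilde\phi$ therefore has rank at most $4n-2$. Its moments up to degree $2n-1$ have no measure on the sphere, since such a measure would project to one for $\phi$. Hence $\tau_n\le4n-3$ on the sphere for $n,d\ge3$.
\end{example}

\begin{example}[A subcube]\label{ex:cube}
This is an instance of the Cayley--Bacharach construction used in \cite{Ble}. Let $S$ be the set of nonzero points of $\{0,1\}^{n+1}\times\{0\}^{d-n-1}$. Every $q\in\R[\x]_n$ satisfies $q(0)=-\sum_{\z\in S}(-1)^{z_1+\cdots+z_d}q(\z)$. By Cauchy--Schwarz, $\phi=\sum_{\z\in S}\delta_\z-|S|^{-1}\delta_0$ is feasible, and its rank is at most $|S|-1=2^{n+1}-2$. It is negative on $\prod_{i\le n+1}(1-x_i)$, which has degree $n+1\le2n-1$. Hence $\tau_n\le2^{n+1}-3$.
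\end{example}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
Let $r_n\le(e+1)n-c(e,v)$ and write $\phi=\mu+\psi$ as in Theorem~\ref{th:curve}. By \eqref{bezout}, $\psi$ has rank at most $e(n+1)\le\tau_n$. So $\psi$ is represented on $\K$ up to degree $2n-1$, and then so is $\phi$. The proof for $\tau^*_n$ is the same.
\end{proof}

\begin{remark}
The same argument identifies the slope. Let $\gamma$ be the least degree of a real curve carrying an element of $\cC_n(g)$ that is not represented on $\K$ up to degree $2n-1$. If \eqref{ball} holds and $\gamma$ is finite, then
$\gamma n-c(\gamma-1,v)\le\tau_n<\gamma(n+1)$.
\end{remark}

We now return to optimization.

\begin{cor}\label{cor:pop}
Let $\phi$ be optimal for $\Q_n$. Suppose that $r_n\le\tau_n$ and $\deg f\le2n-1$, or that $r_n\le\tau_n^*$ and $\deg f\le2n$. Then $\Q_n$ is exact, and the representing measure is supported on global minimizers.

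For the ball, the sphere and the cube, with $n,d$ as in Theorem~\ref{th:sharp}, there is $f\in\R[\x]_{2n}$ for which $\Q_n$ is not exact and has an optimal solution of rank $\tau^*_n+1$.
\end{cor}
\begin{proof}
If $\mu$ is the measure, then $f^*\ge\rho_n=\int f\,d\mu\ge f^*$, which proves the first part.

For the sphere and the cube, normalize the functional $\phi$ of Example~\ref{ex:sphere} or~\ref{ex:cube}, which has rank $\tau_n^*+1$. Let $f$ be the sum of the squares of a basis of $N$. Then $\rho_n=\phi(f)=0$. If $f(\z)=0$ with $\z\in\K$, Lemma~\ref{lem:reduce} gives a feasible $\phi-t\delta_\z$ of rank at most $\tau_n^*$, and $\phi$ would have a measure. So $f^*>0$.

For the ball, take $\phi$ as in Example~\ref{ex:sphere} and $f=\sum p_i^2+g\sum q_i^2$, where the $p_i$ and $q_i$ are bases of the kernels of $\M_n(\phi)$ and $\M_{n-1}(g\phi)$. By \eqref{lift}, a zero $\z\in\K$ of $f$ would give the common zero $(\z,\sqrt{g(\z)})$ of the kernel of $\M_n(\tilde\phi)$. We have just excluded this.
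\end{proof}

\section{The equality constrained case}\label{sec:eq}

Suppose that all constraints are equations and that $\|\x\|^2=1$ is one of them. After scaling, this includes products of spheres, Stiefel manifolds and orthogonal groups. The slope then has a description that does not involve the relaxation.

By a \emph{curve in $\K$} we mean a reduced projective curve, possibly reducible or disconnected, that is the Zariski closure of a subset of $\K$. Let $\gamma(\K)$ be the least degree of a curve $X$ in $\K$ with $H^1(X,\mathcal O_X)\ne0$. For connected $X$ this condition means positive arithmetic genus.

\begin{theorem}\label{th:variety}
If $\gamma=\gamma(\K)$ is finite, there is a constant $c$, depending only on $\gamma$ and $v$, such that
\[
\gamma n-c\le\tau_n^*<\gamma(n+1)\qquad\text{for all }n\ge c.
\]
\end{theorem}
\begin{proof}
We use \cite[Theorem~3.1]{BSV}. It states that a reduced projective scheme with dense real points is $2$-regular if and only if every functional on its quadrics that is nonnegative on squares is a nonnegative combination of real point evaluations.

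Let $C\subset\K$ be a nonempty real algebraic set whose projective closure $X$ has dimension at most $1$. The real points of $X$ are those of $C$, because the sphere has no real point at infinity. If $n$ is at least the regularity of $X$, the $n$-th Veronese image of $X$ is linearly normal. It is then $2$-regular exactly when $H^1(X,\mathcal O_X)=0$. So for such $n$, this vanishing is equivalent to the following property:
\begin{equation}\label{good}
\text{every $\phi$ carried by $C$ with $\M_n(\phi)\succeq0$ is a measure on $C$.}
\end{equation}
For the sets $C$ used below, the degrees of their equations and the dimension of their affine span are bounded in terms of $\gamma$ and $v$. By Lemma~\ref{lem:uniform} in Appendix~\ref{app:curve}, so is the regularity.

For the upper bound, take a curve $X$ in $\K$ of degree $\gamma$ with $H^1(X,\mathcal O_X)\neq0$, and let $C$ be its set of real points. A functional violating \eqref{good} lies in $\cC_n(g)$ and has rank at most $\gamma(n+1)$. It annihilates the squares of the equations of $C$, so it has no measure on $\K$ either.

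For the lower bound, let $r_n\le\gamma n-c$. Theorem~\ref{th:curve} gives $\phi=\mu+\psi$, with $\psi$ carried by a real curve $C'$ of degree less than $\gamma$. We may assume $\psi\neq0$. For large $c$, the kernel of $\M_n(\psi)$ contains the equations of $C'$ and of $\K$. By Lemma~\ref{lem:uniform}, $\psi$ is carried by $C=C'\cap\K$. The closure of $C$ is the disjoint union of a finite set and a (possibly empty) curve in $\K$ of degree less than $\gamma$. So \eqref{good} holds and $\psi$ is a measure on $\K$.
\end{proof}

\begin{remark}
Let $X_n$ be the $n$-th Veronese image of the quadric $x_0^2=\|\x\|^2$. Its Hankel index $\eta$, in the sense of \cite{BSV}, is $\tau_n^*+1=4n-2$ for $n,d\ge3$. The general bound of \cite{BSV} is $\eta\ge\alpha+1$, where $\alpha$ is the Green--Lazarsfeld index.

For $d\ge5$ the complex quadric contains a plane. In that plane, a general cubic and a general curve of degree $n$ meet in $3n$ points. Their images span a space of dimension $3n-2$ that meets $X_n$ only in those points. Hence $\alpha\le3n-3$ by \cite[Theorem~2.6]{BSV}, and $\eta-(\alpha+1)\ge n$. The only earlier examples with $\eta>\alpha+1$ that we know of are the curves of \cite{BCJ}, which are not arithmetically Cohen--Macaulay. The varieties $X_n$ are smooth and arithmetically Cohen--Macaulay.
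\end{remark}

\section{Conclusion}

Lasserre's bound $n-v+1$ is optimal for general constraints. It can be raised from $n$ to $2n-1$ for convex quadratic constraints, to $4n-3$ on the sphere and to $2^{n+1}-3$ on the cube, and no further. Thresholds of linear size are governed by real curves. We have not made the constant $c(e,v)$ explicit. Also, the objectives that show sharpness in Corollary~\ref{cor:pop} have degree up to $2n$, so a larger rank may suffice for objectives of fixed degree.

\appendix

\section{Proof of Theorem \ref{th:convex}}\label{app:convex}

\noindent{\bf The $Y_i$ commute.}
If $a_n=0$, then $Y_i[p]=[x_ip]$ for $p\in\R[\x]_{n-1}$. So $\langle Y_iY_j[p],[q]\rangle=\phi(x_ix_jpq)$, which is symmetric in $i,j$.

If $a_n\ge1$, then $a_1+\cdots+a_{n-1}\le2n-3$. Hence $a_k\le1$ for some $1\le k\le n-1$, and $a_{n-1}\le1$ by \eqref{mac}. The formula $\langle Y_iY_j[p],[q]\rangle=\phi(x_ix_jpq)$ still holds for $p\in\R[\x]_{n-2}$ and $q\in\R[\x]_{n-1}$. So the commutator $[Y_i,Y_j]$ vanishes on $H_{n-2}$ and has rank at most $1$. Being skew-symmetric, it is zero.

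\medskip\noindent{\bf The measure.}
We have $p(Y)[1]=[p]$ for $p\in\R[\x]_{n-1}$. Every nonconstant monomial of degree at most $2n-1$ has the form $x_ipq$ with $\deg p,\deg q\le n-1$. Therefore $\phi(h)=\langle h(Y)[1],[1]\rangle$ for $h\in\R[\x]_{2n-1}$. The right side is a measure on the joint spectrum, which has at most $r_{n-1}$ points.

\medskip\noindent{\bf Localization.}
Write $g_j=\ell_0-\sum_{k\ge1}\ell_k^2$ with affine $\ell_k$. For $p\in\R[\x]_{n-1}$, the vector $\ell_k(Y)[p]$ is an orthogonal projection of $[\ell_kp]$. Hence
\[
\langle g_j(Y)[p],[p]\rangle=\phi(\ell_0p^2)-\sum_{k\ge1}\|\ell_k(Y)[p]\|^2\ \ge\ \phi(g_jp^2)\ \ge\ 0 .
\]
So $g_j(Y)\succeq0$ for all $j$, and the joint spectrum lies in $\K$.\qed

\section{Proof of Theorem \ref{th:sphere}}\label{app:sphere}

Since $n\ge2$, we have $1-\|\x\|^2\in N$. So any representing measure is supported on the sphere, and $J_k$ contains all forms of degree $k$ divisible by $\|\x\|^2$.

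\medskip\noindent{\bf Case (a).}
By Lemma~\ref{lem:ideal}, $X_i[p]=[x_ip]$ defines maps $X_i:H_{n-1}\to H_n$. It suffices to extend them to commuting symmetric operators $Z_i$ on $H_n$, an approach used for cubature in \cite{DST}. Indeed, then $p(Z)[1]=[p]$ for $p\in\R[\x]_n$, so $\phi(h)=\langle h(Z)[1],[1]\rangle$ on $\R[\x]_{2n}$. If $a_n=0$ we take $Z_i=Y_i$, as in Appendix~\ref{app:convex}.

Let $a_n=1$, and let $\omega\in H_n$ be a unit vector orthogonal to $H_{n-1}$. Write $X_iu=Y_iu+\langle b_i,u\rangle\omega$ with $b_i\in H_{n-1}$. We identify the exterior product $a\wedge b$ with $ab^T-ba^T$, and the symmetric product $a\cdot b$ with $ab^T+ba^T$. The quantity $\langle X_i[p],X_j[q]\rangle=\phi(x_ix_jpq)$ is symmetric in $i,j$, and $\sum_i\phi(x_i^2pq)=\phi(pq)$. This means that
\begin{equation}\label{rel}
[Y_i,Y_j]=b_j\wedge b_i,\qquad\sum_i(Y_i^2+b_ib_i^T)=\mathrm{Id}.
\end{equation}
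Put $w_{ij}=Y_ib_j-Y_jb_i$. By \eqref{rel}, the extensions $Z_i=\begin{pmatrix}Y_i&b_i\\ b_i^T&c_i\end{pmatrix}$ commute if and only if the real numbers $c_i$ satisfy
\begin{equation}\label{goal}
w_{ij}=c_ib_j-c_jb_i\qquad\text{for all }i,j.
\end{equation}
We solve \eqref{goal} by an argument modelled on Thomas's derivation of the Codazzi equations of a hypersurface from its Gauss equations \cite{Tho}.

For symmetric $Y$ one has
\[
[Y,a\wedge b]=Ya\cdot b-Yb\cdot a,\qquad Y(a\wedge b)+(a\wedge b)Y=Ya\wedge b-Yb\wedge a .
\]
By the first formula, the Jacobi identity for $Y_i,Y_j,Y_k$ becomes
\begin{equation}\label{jac}
b_i\cdot w_{jk}+b_j\cdot w_{ki}+b_k\cdot w_{ij}=0 .
\end{equation}
We read this in the symmetric algebra of $H_{n-1}$, which is a polynomial ring. Next take the commutator of $Y_j$ with the second relation in \eqref{rel}. The second formula and $[Y_j,b_ib_i^T]=Y_jb_i\wedge b_i$ give
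\begin{equation}\label{sph}
\Big(\sum_iY_ib_i\Big)\wedge b_j+\sum_iw_{ji}\wedge b_i=0 .
\end{equation}

After an orthogonal change of coordinates, $b_1,\ldots,b_s$ are independent and $b_i=0$ for $i>s$. We have $s\ge2$. Otherwise $J_n$ would contain every monomial of degree $n$ other than $x_1^n$, as well as $x_1^{n-2}\|\x\|^2$, and $a_n$ would be $0$.

We claim that $w_{ij}\in\operatorname{span}(b_i,b_j)$ for distinct $i,j\le s$. If $s\ge3$, choose a third index $k\le s$ and reduce \eqref{jac} modulo $b_i$ and $b_j$. The quotient ring is a domain in which $b_k\neq0$, and the claim follows. If $s=2$, take the exterior product of $b_1$ with \eqref{sph} for $j=1$. This gives $b_1\wedge w_{12}\wedge b_2=0$, as required.

So we can write $w_{ij}=c_{ij}b_j-c_{ji}b_i$ for distinct $i,j\le s$. For distinct $i,j,k\le s$, the coefficient of $b_j\cdot b_k$ in \eqref{jac} is $c_{ij}-c_{ik}$. Hence $c_i:=c_{ij}$ does not depend on $j$, and \eqref{goal} holds for $i,j\le s$.

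For $k>s$, \eqref{jac} reads $b_j\cdot w_{ki}=b_i\cdot w_{kj}$ for all $i,j\le s$. Since $s\ge2$, unique factorization gives a number $c_k$ with $w_{ki}=c_kb_i$ for all $i\le s$. This is \eqref{goal} for the pair $k,i$. If both indices exceed $s$, both sides of \eqref{goal} vanish. This proves (a).

\medskip\noindent{\bf Harmonic forms.}
Let $E_k$ be the space of real forms $F(\y)$ of degree $k$ with $p(\partial)F=0$ for all $p\in J_k$. Then $\dim E_k=a_k$, and the elements of $E_k$ are harmonic. Write $\partial E$ for the span of the first partial derivatives of the elements of $E$. By Lemma~\ref{lem:ideal}, $\partial E_{k+1}\subset E_k$ for $k<n$.

Call a space of forms of degree $k$ \emph{planar} if, in some orthonormal coordinates, it is spanned by the real and imaginary parts of $(y_1+\mathrm iy_2)^k$. Equivalently, it consists of all harmonic forms of degree $k$ in $y_1,y_2$. The next proof uses Harrison's centre of a form \cite{Har}.

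\begin{lemma}\label{lem:harm}
Let $E$ be a space of real harmonic forms of degree $k\ge3$ with $\dim E\ge2$ and $\dim\partial E\le3$. Then $E$ is planar.
\end{lemma}
\begin{proof}
For $0\neq F\in E$, let $U_F$ be the smallest space of linear forms in which $F$ can be written. Then $\dim U_F=\dim\partial F$. No power $\ell^j$ of a nonzero real linear form with $j\ge2$ is harmonic. So $\dim U_F\in\{2,3\}$.

Suppose that $\dim U_F=3$, say $F=F(y_1,y_2,y_3)$. Then $\partial E=\partial F$. Take $G\in E$ not proportional to $F$. Its partial derivatives involve only $y_1,y_2,y_3$, hence so does $G$. Thus $\nabla G=B\nabla F$ for a nonscalar real $3\times3$ matrix $B$. Since $B\operatorname{Hess}F$ is symmetric, so is $P(B)\operatorname{Hess}F$ for every real polynomial $P$. Therefore $P(B)\nabla F=\nabla G'$ for a form $G'$ of degree $k$.

We can choose $P(B)$ of rank one. If $B$ has a simple real eigenvalue, take its spectral projector. Otherwise $B$ has a triple eigenvalue $\theta$, and we take the last nonzero power of $B-\theta\,\mathrm{Id}$. Then $\dim\partial G'=1$, so $G'$ is a multiple of some $\ell^k$. But then $\ell^{k-1}\in\partial F$ is harmonic, a contradiction.

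Hence every $U_F$ is a plane. If $U_F\ne U_G$, the elements of $\partial F\cap\partial G$ are harmonic of degree $k-1\ge2$ and depend on at most one linear form. So they are zero, and $\dim\partial E\ge4$. Thus all the planes $U_F$ coincide, and $E$ is planar.
\end{proof}

\noindent{\bf If $E_n$ is planar, then $\phi$ has a measure.}
In suitable orthonormal coordinates, every $p\in J_n$ vanishes at $\zeta=(1,\mathrm i,0,\ldots,0)$. Put $\lambda(h)=\operatorname{Re}h_{2n}(\zeta)$, where $h_{2n}$ is the homogeneous part of $h$ of degree $2n$. Then $\lambda$ annihilates $\R[\x]_{2n-1}$, $(1-\|\x\|^2)\R[\x]_{2n-2}$ and $N\,\R[\x]_n$. Moreover $\lambda(x_1^{2n})=1$ and $\lambda(x_1^{2n-2}x_2^2)=-1$.

Lemma~\ref{lem:reduce} gives $t,t'>0$ such that $\phi-t\lambda$ and $\phi+t'\lambda$ are feasible, with smaller $r_n$. They have the same $r_{n-1}$ as $\phi$. Since $a_n=2$ for $\phi$, both satisfy (a). Finally, $\phi$ is a convex combination of the two.

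\medskip\noindent{\bf Case (b).}
If $a_k\le3$ with $2\le k<n$, Lemma~\ref{lem:harm} shows that $a_{k+1}\le1$ or $E_{k+1}$ is planar. In both cases $a_{k+1}\le2$. By induction, $a_n\le1$ or $E_n$ is planar, so $\phi$ has a measure.

\medskip\noindent{\bf Case (c).}
The elements of $E_2$ are quadratic forms in the elements of $E_1$. Let $n\ge3$ and suppose that (a) and (b) both fail. Then $a_2\ge4$, which forces $a_1\ge3$. Hence
\[
r_n\ge1+3+4(n-2)+2=4n-2,
\]
contrary to (c). If $n=2$ and (a) fails, then $a_2\geq2$ and $a_1+a_2\le4$. So $a_1\le2$, and $E_2$ is planar.\qed

\section{Proof of Theorem \ref{th:cube}}\label{app:cube}

We prove the statement for all $n\ge1$, by induction on $n$. By Lemma~\ref{lem:reduce} and a second induction on the rank, it suffices to show the following: \emph{if $\phi\ne0$ and $N$ has no common zero in $\{0,1\}^d$, then $r_n\ge2^{n+1}-2$.} Assume that $\phi$ is such a functional. The value $\phi(h)$ depends only on the function that $h\in\R[\x]_{2n}$ defines on the cube.

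First, there are no $u\in\R[\x]_n$ and $\z\in\{0,1\}^d$ such that
\begin{equation}\label{crit}
\phi(u)\ne0,\qquad\phi(u\,(x_i-z_i)\,q)=0\quad\text{for all $i$ and all }q\in\R[\x]_{n-1}.
\end{equation}
Indeed, \eqref{crit} gives $\phi(uq)=\phi(u)q(\z)$ for $q\in\R[\x]_n$, so $\z$ would be a common zero of $N$.

We use conditioning, a standard device for $0/1$ hierarchies. A \emph{face of level $a$}, where $0\le a\le n$, is a product $p$ of $n-a$ factors $x_i$ or $1-x_i$, in distinct variables, with $\phi(p)>0$. Put
\[
U(p)=\{[pq]:q\in\R[\x]_a\}\subset H_n .
\]
Let $a\ge1$. We say that $i$ \emph{splits} $p$ if $[px_i]$ and $[p(1-x_i)]$ are both nonzero. In that case $px_i$ and $p(1-x_i)$ are faces of level $a-1$, and $U(px_i)$ and $U(p(1-x_i))$ are orthogonal subspaces of $U(p)$. Some $i$ splits $p$, since otherwise \eqref{crit} would hold with $u=p$.

\medskip\noindent{\bf Claim.} \emph{Every face $p$ of level $a\le n-1$ has $\dim U(p)\ge2^{a+1}-1$.}

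\medskip
Splitting the face $p=1$ then gives $r_n\ge2(2^n-1)$, as required.

We prove the claim by induction on $a$. It is clear for $a=0$. Let $1\le a\le n-1$ and suppose that $\dim U(p)\le2^{a+1}-2$. Then for \emph{every} $i$ that splits $p$,
\begin{equation}\label{split}
U(p)=U(px_i)\oplus U(p(1-x_i)),
\end{equation}
and both summands have dimension $2^a-1$.

Fix one such $i$, and let $\Pi$ be the orthogonal projection of $U(p)$ on $U(px_i)$. Since $n+a+1\le2n$, we can define $\psi(h)=\phi(px_ih)$ for $h\in\R[\x]_{2a}$. Given $q,q'\in\R[\x]_a$, write $[pq]=[px_iq_1]+[p(1-x_i)q_0]$ according to \eqref{split}. Pair this with $x_iq'$, which has degree at most $n$. We get
\[
\psi(qq')=\phi(px_iq_1q')=\langle\Pi[pq],[pq']\rangle .
\]
So $\psi$ is feasible for the cube at order $a<n$, and its rank is $2^a-1\le2^{a+1}-3$. By the induction on $n$, it is a nonzero measure on the cube. Let $\z$ be one of its atoms.

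If $q\in\R[\x]_a$ and $[pq]=0$, then $\psi(q^2)=0$, and so $q(\z)=0$. Hence there is $u\in p\,\R[\x]_a$ with
\[
\phi(uq)=\langle[u],[pq]\rangle=q(\z)\qquad\text{for all }q\in\R[\x]_a .
\]
In particular $\phi(u)=1$. We verify \eqref{crit} for an arbitrary coordinate $j$. Let $\ell=\pm(x_j-z_j)$ be whichever of $x_j$ and $1-x_j$ vanishes at $\z$, and let $q\in\R[\x]_{n-1}$.

\begin{itemize}
\item Suppose that $j$ splits $p$. Since $\ell(\z)=0$, the vector $[u]$ is orthogonal to $U(p\ell)$. By \eqref{split}, $[u]=[p(1-\ell)q_0]$ for some $q_0\in\R[\x]_{a-1}$. Then $\phi(u\ell q)=\phi(p(1-\ell)\ell\,q_0q)=0$.
\item Suppose that $j$ does not split $p$. Since $(1-\ell)(\z)\neq0$, we have $[p(1-\ell)]\ne0$. So $p\ell\in N_{n-a+1}$. As $u\ell q\in p\ell\,\R[\x]_{n+a-1}$, Lemma~\ref{lem:ideal} gives $\phi(u\ell q)=0$.
\end{itemize}
So \eqref{crit} holds. This contradiction proves the claim.\qed

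\section{Proof of Theorem \ref{th:curve}}\label{app:curve}

We use three known degree bounds, each of which depends only on the number $m'$ of variables and on a bound $D$ for the degrees of given polynomials $h_i$. Let $C\subset\R^{m'}$ be the real zero set of the $h_i$.
\begin{itemize}
\item The ideal $I(C)$ of polynomials vanishing on $C$ is generated in bounded degree \cite{Neu}.
\item It therefore has a Gr\"obner basis of bounded degree for a degree order \cite{Dub}.
\item Each element $q$ of this basis satisfies an identity $q^{2s}+\sigma=\sum u_ih_i$, where $s\ge1$, $\sigma$ is a sum of squares, and all terms have bounded degree \cite{LPR}.
\end{itemize}
We also use the following consequence of $\psi(q^{2j})^2\le\psi(q^{2j-2})\psi(q^{2j+2})$. If $\M_n(\psi)\succeq0$ and $s\deg q\le n$, then
\begin{equation}\label{power}
\psi(q^{2s})=0\quad\Longrightarrow\quad\psi(q^2)=0 .
\end{equation}

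\begin{lemma}\label{lem:uniform}
There is a constant $b=b(D,m')$ with the following property. Let $C\subset\R^d$ be the zero set of polynomials $h_i$ of degree at most $D$, which include linear equations of an affine subspace of dimension at most $m'$. Then the projective closure of $C$ has regularity at most $b$. If $n\ge b$, \eqref{ball} holds, and $\psi\in\cC_n(g)$ annihilates all $h_i^2$, then $\psi$ is carried by $C$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ideal}, $\psi$ annihilates all multiples of the $h_i$ of degree at most $2n$. We may therefore eliminate variables with the linear equations and assume $d\le m'$. The bound on the Gr\"obner basis then bounds the regularity. For $q$ in this basis, the identity above gives $\psi(q^{2s})=0$, so $\psi(q^2)=0$ by \eqref{power}. Every element of $I(C)\cap\R[\x]_{2n}$ is a sum of multiples of such $q$ of degree at most $2n$. Lemma~\ref{lem:ideal} shows that $\psi$ annihilates it.
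\end{proof}

The idea of reading a curve from a plateau of a Hilbert function comes from work on finite sets of points; see Bigatti, Geramita and Migliore \cite{BGM}. Here there is no set of points to start from, and the decomposition must respect the localizing constraints.

\medskip\noindent{\bf Step 1: a plateau.}
Take $c(e,v)>(e+1)(v+2e)$. If $a_k\ge e+1$ for all $k$ with $e<k\le n-v-e$, then $r_n\ge(e+1)(n-v-2e)$, contrary to the hypothesis. So $a_{k_0}\le e$ for some $k_0$ in this range. By \eqref{mac}, the $e+2$ numbers $a_{k_0},\ldots,a_{k_0+e+1}$ are nonincreasing, and they lie in $\{0,\ldots,e\}$. Hence there is $k$ with
\[
e':=a_k=a_{k+1}\le e<k\le n-v .
\]
Let $J$ be the ideal generated by $J_k$. Its part of degree $k+1$ is contained in $J_{k+1}$, so the equality case of Theorem~\ref{th:MG} applies to $J$.

\medskip\noindent{\bf Step 2: an algebra of dimension at most one.}
Let $I$ be the ideal generated by $N_k$. We claim that
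\begin{equation}\label{hbasis}
I\cap\R[\x]_t=N_k\,\R[\x]_{t-k}\qquad\text{for }t\ge k .
\end{equation}
It suffices to show that if $s>k$, $p\in N_k\R[\x]_{s-k}$ and $\deg p<s$, then $p\in N_k\R[\x]_{s-k-1}$. Choose $w_j\in N_k$ whose leading forms are a basis of $J_k$. Since $x_iN_{k-1}\subset N_k$, we have $p\equiv\sum u_jw_j$ modulo $N_k\R[\x]_{s-k-1}$, with forms $u_j$ of degree $s-k$. As $\deg p<s$, the $u_j$ form a syzygy of the leading forms. This syzygy is a combination of linear syzygies $(\ell_j)$ with coefficients of degree $s-k-1$. For each linear syzygy, $\sum\ell_jw_j\in N_{k+1}\cap\R[\x]_k=N_k$. This proves \eqref{hbasis}.

Let $A=\R[\x]/I$, and let $A_t$ be the image of $\R[\x]_t$. By \eqref{hbasis} and Lemma~\ref{lem:ideal}, $\phi$ descends to $A_{2n}$. Also $A_k=H_k$, and $A_t/A_{t-1}=(\R[\x]/J)_t$ for $t\ge k$.

Take a general real linear form $\ell$ and a complement $V$ of $A_{k-1}$ in $A_k$. By Theorem~\ref{th:MG},
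\[
A=A_{k-1}\oplus V\oplus\ell V\oplus\ell^2V\oplus\cdots .
\]
So $A$ is a finitely generated $\R[\ell]$-module of rank $e'$. Multiplication by $\ell$ raises by exactly one the degree of any element outside $A_{k-1}$. Hence the torsion submodule $T$, which is an ideal of $A$, lies in $A_{k-1}=H_{k-1}$.

\medskip\noindent{\bf Step 3: the atoms.}
The variables act on the Euclidean space $T$ by commuting symmetric operators. So $T$ has a basis $p_1,\ldots,p_s$ of joint eigenvectors, which we represent by polynomials of degree less than $k$. Thus there are $\z_i\in\R^d$ with $qp_i=q(\z_i)p_i$ in $A$ for every polynomial $q$.

Since $0<\phi(p_i^2)=p_i(\z_i)\phi(p_i)$, we may normalize so that $p_i(\z_i)=1$. Then $p_i^2=p_i$ in $A$ and $\phi(p_i)>0$. For $i\ne i'$, the product $p_ip_{i'}$ is a scalar multiple of each factor, so it is zero. Since $k-1\le n-v$,
\[
0\le\phi(g_jp_i^2)=g_j(\z_i)\,\phi(p_i),
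\]
and so $\z_i\in\K$. Put $\mu=\sum_i\phi(p_i)\delta_{\z_i}$ and $\psi=\phi-\mu$.

For a polynomial $q$, let $q'=q-\sum_iq(\z_i)p_i$. Then $\psi(q)=\phi(q')$ for $q\in\R[\x]_{2n}$. In $A$, the element $q'$ is the product of $q$ with the idempotent $1-\sum_ip_i$. If $\deg h\le n-d_j$, then also $\deg h'\le n-d_j$, and
\[
\psi(g_jh^2)=\phi((g_jh^2)')=\phi(g_j(h')^2)\ge0\qquad(j=0,\ldots,m).
\]
So $\psi\in\cC_n(g)$. Let $I'\subset\R[\x]$ be the preimage of $T$. For $q\in I'$ we have $q'\in I$, so $\psi$ annihilates $I'\cap\R[\x]_{2n}$.

\medskip\noindent{\bf Step 4: the curve.}
If $e'=0$, then $T=A$ and $\psi=0$. Otherwise $\R[\x]/I'=A/T$ is a free $\R[\ell]$-module of rank $e'$. So the complex zero set $Z$ of $I'$ has pure dimension one. Its degree is at most $e'$, because $\dim A_t=e't+O(1)$.

Choose real equations $h_i$ of $Z$ of degree at most $e$, including linear equations of an affine subspace of dimension at most $2e$. Multiplication by $h_i$ is a nilpotent endomorphism of the free module $A/T$, whose rank is at most $e$. Therefore $h_i^e\in I'$.

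Since $r_n\ge0$, the hypothesis forces $n\ge c(e,v)/(e+1)$. After enlarging $c(e,v)$, we thus have $n\ge\max\{e^2,b(e,2e)\}$. Then $\psi(h_i^{2e})=0$, and $\psi(h_i^2)=0$ by \eqref{power}. By Lemma~\ref{lem:uniform}, $\psi$ is carried by $Z\cap\R^d$.\qed

\begin{thebibliography}{99}
\bibitem{BGM} A. Bigatti, A. V. Geramita, J. C. Migliore, Geometric consequences of extremal behavior in a theorem of Macaulay, \emph{Trans. Amer. Math. Soc.} 346 (1994).
\bibitem{Ble} G. Blekherman, Positive Gorenstein ideals, \emph{Proc. Amer. Math. Soc.} 143 (2015); arXiv:1203.3775.
\bibitem{BCJ} G. Blekherman, J. Chen, J. Jung, Sums of squares, Hankel index and almost real rank, arXiv:2108.06635.
\bibitem{BSV} G. Blekherman, R. Sinn, M. Velasco, Do sums of squares dream of free resolutions?, \emph{SIAM J. Appl. Algebra Geom.} 1 (2017). Numbering as in arXiv:1607.03551.
\bibitem{CEIZ} R. E. Curto, F. El Kouraimi, K. Idrissi, E. H. Zerouali, Solution of the bivariate truncated moment problem for quasi-flat data, arXiv:2612.23567.
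\bibitem{CF} R. E. Curto, L. A. Fialkow, Truncated $K$-moment problems in several variables, \emph{J. Operator Theory} 54 (2005).
\bibitem{DST} I. Degani, J. Schiff, D. J. Tannor, Commuting extensions and cubature formulae, \emph{Numer. Math.} 101 (2005).
\bibitem{Dub} T. W. Dub\'e, The structure of polynomial ideals and Gr\"obner bases, \emph{SIAM J. Comput.} 19 (1990).
\bibitem{Got} G. Gotzmann, Eine Bedingung f\"ur die Flachheit und das Hilbertpolynom eines graduierten Ringes, \emph{Math. Z.} 158 (1978).
\bibitem{Green} M. L. Green, Generic initial ideals, in \emph{Six Lectures on Commutative Algebra}, Birkh\"auser, 1998.
\bibitem{Har} D. K. Harrison, A Grothendieck ring of higher degree forms, \emph{J. Algebra} 35 (1975).
\bibitem{Hei} J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, \emph{Theoret. Comput. Sci.} 24 (1983).
\bibitem{Las01} J. B. Lasserre, Global optimization with polynomials and the problem of moments, \emph{SIAM J. Optim.} 11 (2001).
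\bibitem{Las25} J. B. Lasserre, Rank conditions for exactness of semidefinite relaxations in polynomial optimization, arXiv preprint, 2025.
\bibitem{LPR} H. Lombardi, D. Perrucci, M.-F. Roy, An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem, \emph{Mem. Amer. Math. Soc.} 263 (2020).
\bibitem{LQ} M. L\'opez Quijorna, Detecting optimality and extracting solutions in polynomial optimization with the truncated GNS construction, arXiv:1704.02034.
\bibitem{Neu} R. Neuhaus, Computation of real radicals of polynomial ideals II, \emph{J. Pure Appl. Algebra} 124 (1998).
\bibitem{Tho} T. Y. Thomas, Riemann spaces of class one and their characterization, \emph{Acta Math.} 67 (1936).
\end{thebibliography}

\end{document}
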